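# Efficient Learning of Monotone Concepts under Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the prediction of a coordinate-wise monotone function of $d$ variables when the inputs follow an arbitrary distribution $H$. Gamarnik proved that least squares is consistent for continuous positive densities on the square by counting the monotone labelings of a random sample. We show that, for every $H$ and up to logarithmic factors, these counts determine the minimax risk of all learners, including those that know $H$. Least squares attains this risk up to a factor $(\log n)^{2+o(1)}$. For noiseless Boolean concepts we determine how much knowing $H$ can reduce the error. The largest possible gain is a constant factor if $d\le 3$, and a factor $(\log\log n)^{1+o(1)}$ for each $d\ge 4$. The main tool is a theorem that extracts mutually incomparable blocks from a sparse partial order of bounded dimension.

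## 1 INTRODUCTION

Suppose that an output $Y\in[0,1]$ depends on an input $X\in\mathbb R^d$ through

$$Y=f(X)+\xi,$$

where $E[\xi\mid X]=0$ and $f$ is non-decreasing in each coordinate. From $n$ independent observations we wish to predict $f$ at a new input. We assume nothing about the distribution $H$ of $X$.

Inputs of monotone models are seldom evenly spread. Strike prices of options lie on a grid and cluster around the price of the asset, and large houses tend to stand far from the center of a city. Such features change the problem drastically. In the unit square, the best squared error is of order $n^{-2/3}$ if $X$ is uniform on the diagonal, and about $n^{-1/2}$ if $X$ is uniform on the whole square. It does not tend to zero if $X$ is uniform on the antidiagonal. What is the best error for a given $H$, and can one efficient algorithm attain it for all $H$ at once?

Gamarnik [1] analyzed the least squares algorithm through the *labeling number*, the number of monotone labelings of a random sample. He proved consistency for continuous positive densities in the plane, and used the antidiagonal to rule out a distribution-free guarantee. Gamarnik and Gaudio [2] extended the method to uniform inputs in higher dimensions. Nearly optimal rates were obtained by Chatterjee, Guntuboyina and Sen [3], Han, Wang, Chatterjee and Samworth [4], Han [5], and Deng and Zhang [6]. These optimality results concern lattices or densities bounded away from zero and infinity. To our knowledge, neither question above has been answered for general $H$ in any dimension $d\ge2$.

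General theory does not answer them. Counting labelings gives upper bounds on the error. A learner that knows $H$ is limited only by metric entropy [7], which can be far smaller, and for some classes no learner ignorant of $H$ can compete with it [8]. Ben-David, Lu and Pál [9] asked how large this advantage is, since it measures the value of unlimited unlabeled data. It is unbounded already for coordinate projections as the dimension grows [10, 11].

Section 2 recalls the algorithm. Section 3 contains our characterization: for every $H$ and fixed $d$, the minimax risk is, up to logarithmic factors,

$$\frac1n\max_{k\le\sqrt n}\ \log E\big[\text{number of monotone labelings of } n/k^2 \text{ random points with } k+1 \text{ labels}\big],$$

and least squares attains it. Section 4 gives the combinatorial theorem behind the lower bounds. Section 5 applies the results to unlabeled data, whose value for noiseless monotone concepts turns out to be bounded exactly when $d\le3$.

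## 2 THE MODEL AND THE ALGORITHM

Write $x\prec y$ if $x_i\le y_i$ for all $i$; in particular $x\prec x$. A function is *monotone* if it is non-decreasing for this order. An *upper set* is a set with a monotone indicator, and a *lower set* is the complement of one. A set is *convex* if it contains $z$ whenever it contains points $x,y$ with $x\prec z\prec y$. Sets are *mutually incomparable* if no point of one is comparable to a point of another.

Sets and functions are Borel, logarithms are natural, and $n\ge16$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Monotone Regression Algorithm** [1].

*Step 1.* Minimize $\sum_{i=1}^n(Y_i-\hat f_i)^2$ subject to $\hat f_i\le\hat f_j$ whenever $X_i\prec X_j$.

*Step 2.* Output $\hat f(x)=\max\{\hat f_i:X_i\prec x\}$, where $\max\emptyset=0$.

The algorithm runs in polynomial time and does not use $H$. Its output is monotone, takes values in $[0,1]$, and satisfies $\hat f(X_i)=\hat f_i$. We need one classical property [12].

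**Proposition 1** *For $0<t<1$, the set $\hat U=\{\hat f>t\}$ maximizes $\sum_{X_i\in U}(Y_i-t)$ over all upper sets $U$.*

*Proof:* Adding a positive multiple of $1_U$ to $\hat f$ preserves the constraints, so $\sum_{X_i\in U}(Y_i-\hat f_i)\le0$. For $U=\hat U$ a small negative multiple is also allowed, so equality holds. Finally, $\hat U$ maximizes $\sum_{X_i\in U}(\hat f_i-t)$. $\square$

Let $\|\cdot\|$ be the norm of $L_2(H)$, and define

$$\hat R(n,H)=\sup E\|\hat f-f\|^2,\qquad R(n,H)=\inf_{\tilde f}\,\sup E\|\tilde f-f\|^2 .$$

The suprema are over all laws with $X\sim H$, $Y\in[0,1]$ and $E[Y\mid X]=f(X)$ for a monotone $f:\mathbb R^d\to[0,1]$. The infimum is over all learners. They may depend on $H$ and need not be efficient or monotone.

Define $\hat R_0(n,H)$ and $R_0(n,H)$ in the same way for *noiseless concepts*, meaning that $f$ takes values in $\{0,1\}$ and $Y=f(X)$. In this case $\hat f$ is the indicator of the smallest upper set containing the positive examples, and $\|\hat f-f\|^2$ is its probability of error.

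## 3 LABELING NUMBERS AND OPTIMALITY RESULTS

**Definition 1** [1] *For a finite set $S\subset\mathbb R^d$, the labeling number $L(q,S)$ is the number of monotone maps from $S$ to a chain of $q$ labels. Its expectation for a sample of size $m$ from $H$ is denoted by $L(q,m,H)$.*

The number $L(2,S)$ counts the traces of upper sets on $S$. It increases with $S$, and $L(2,S\cup S')\le L(2,S)L(2,S')$.

Let $\mathcal K$ be the set of powers of two in $[1,\sqrt n]$. For $k\in\mathcal K$ put

$$m_k=\lceil n/k^2\rceil,\qquad \Lambda_k=\log L(k+1,m_k,H).$$

Our bounds involve the factor

$$\Gamma=\begin{cases}1,&d\le3,\\ \min\{\,d^2\log(dn),\ \kappa_d^{\log^*n}\log\log n\,\},&d\ge4.\end{cases}$$

Here $\kappa_d$ is a sufficiently large constant depending only on $d$, and $\log^*n$ is the number of logarithms needed to bring $n$ down to at most $1$. For fixed $d$ we have $\Gamma\le(\log\log n)^{1+o(1)}$.

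**Theorem 1** *For every $d$ and every distribution $H$ on $\mathbb R^d$,*

$$\frac{c}{d\,\Gamma\log(dn)\log\log n}\cdot\frac1n\max_{k\in\mathcal K}\Lambda_k\ \le\ R(n,H)\ \le\ \hat R(n,H)\ \le\ \frac Cn\sum_{k\in\mathcal K}\Lambda_k .$$

*In particular, for fixed $d$ and uniformly in $H$, we have $\hat R(n,H)\le(\log n)^{2+o(1)}R(n,H)$.*

*Proof:* See the Appendix.

Without noise the comparison is much tighter.

**Theorem 2** *For every $d$ and every distribution $H$ on $\mathbb R^d$,*

$$\hat R_0(n,H)\le C\,\Gamma\,R_0(n,H).$$

*If $H$ has no atoms, then also*

$$\frac{c}{d\,\Gamma\log(dn)}\cdot\frac{\log L(2,n,H)}n\ \le\ R_0(n,H)\ \le\ \frac{2\log L(2,n,H)}n .$$

*Proof:* See the Appendix.

**Remarks:**

1. The upper bound of Theorem 1 is proved with $E\log L$ in place of the larger quantity $\log EL$. The theorem therefore holds for either version of $\Lambda_k$.

2. A labeling is determined by its upper level sets, so $L(k+1,S)\le L(2,S)^k$. Hence, if $\log L(2,m,H)=m^{\alpha+o(1)}$ with $\alpha\ge1/2$, both $R$ and $\hat R$ equal $n^{\alpha-1+o(1)}$.

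3. For uniform inputs on the cube and $d\ge2$, we have $\log L(2,m,H)=O_d(m^{1-1/d})$ by [1, 2]. The upper bound then gives $n^{-1/2}\log n$ for $d=2$ and $n^{-1/d}$ for $d\ge3$. On the line, $L(k+1,m,H)\le\binom{m+k}{k}$ gives $n^{-2/3}$. Thus the known exponents are special cases of one formula.

4. The lower bounds are false for general partial orders. Order the circle by $x\prec x+j\theta$ for $j=0,1,2,\dots$, with $\theta$ irrational. A uniform sample almost surely has $2^n$ labelings with two labels. Yet every monotone function is almost everywhere constant, by ergodicity. A proof must therefore use the dimension of the order.

## 4 SEPARATION OF THIN SETS

Incomparable sample points can be labeled freely. To make learning hard for someone who knows $H$, we need incomparable *sets*, of mass about $1/n$ each. The next theorem supplies them.

**Definition 2** *A set $T$ is $\Delta$-thin if $H\{y\in T:y\prec x\}\le\Delta$ for every $x\in T$.*

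**Theorem 3** *Let $T\subset\mathbb R^d$ be $\Delta$-thin, with $\Delta\ge1/n$. Then $T$ contains finitely many mutually incomparable sets, each of mass at most $C\Delta$, of total mass at least $cH(T)/\Gamma$.*

*Proof:* See the Appendix.

The closest earlier results are the analogues of Dilworth's theorem by Fox [13] and by Fox and Pham [14]. In any order on $N$ elements, with $N$ large, they find $k$ sets of size $\Omega(N/(k^2\log N))$ that are either linearly ordered or mutually incomparable. We may need about $1/\Delta$ sets, so we cannot afford a loss polynomial in their number.

A *block system* is a finite family of mutually incomparable, convex, $\sigma$-compact sets. The values of a monotone function on its blocks can be chosen independently.

**Proposition 2** *Let $\mathcal B$ be a block system, and let $c_B\in[0,1]$ for $B\in\mathcal B$. Put $g=c_B$ on each $B$. At a point outside the blocks, put $g=1$ if the point lies above a point of some block, and $g=0$ otherwise. Then $g$ is Borel and monotone.*

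*Proof:* The points above a $\sigma$-compact set form a Borel set. Let $x\prec y$. If $x\in B$, then either $y\in B$ or $g(y)=1$. Suppose $x$ is outside the blocks and above a point of $B$. Then $y\notin B$ by convexity, and $y$ is in no other block by incomparability. So $g(y)=1$. In the remaining case $g(x)=0$. $\square$

We use Theorem 3 through the following consequence, which also accounts for atoms.

**Proposition 3** *Let $W$ be convex, let $1\le m\le n$, and put*

$$u(x)=H\{y\in W:y\prec x,\ y\ne x\}.$$

*Let $\psi:[0,1]\to[0,1]$ satisfy $\psi\ge1/2$ on $[0,1/(2m)]$. Then*

$$\int_We^{-mu(x)}\,\psi(H\{x\})\,dH(x)\ \le\ C\,\Gamma\,\sup_{\mathcal B}\sum_{B\in\mathcal B}H(B)\,\psi(H(B)),$$

*where $\mathcal B$ ranges over the block systems in $W$.*

*Proof:* See the Appendix.

## 5 APPLICATION TO THE VALUE OF UNLABELED DATA

Let $\rho_d(n)$ be the infimum of the numbers $\rho$ for which a single learner has risk at most $\rho R_0(n,H)$ for every $H$ on $\mathbb R^d$ and every noiseless monotone concept. This is the price of not knowing $H$. Theorem 2 gives $\rho_d(n)\le C\Gamma$. From dimension four on, no learner can do substantially better.

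**Theorem 4** *Let $d\ge4$ and let $n$ be sufficiently large. For every learner, possibly randomized, there are a finitely supported distribution $H$ on $\mathbb R^d$ and a noiseless monotone concept on which its risk is at least $1/8$, whereas*

$$R_0(n,H)\le\frac C{\log\log n}.$$

*Proof:* See the Appendix.

**Corollary 1** *If $d\le3$, then $\rho_d(n)\le C$. For each $d\ge4$ and all large $n$,*

$$c\log\log n\ \le\ \rho_d(n)\ \le\ C\kappa_d^{\log^*n}\log\log n .$$

*The Monotone Regression Algorithm attains both upper bounds.*

**Remark.** We compare errors at equal sample size, while [9, 10, 11] compare sample sizes at equal error. For $d\ge4$ the latter ratio is unbounded even at a fixed small error. To see this, keep $h$ fixed and let $D\to\infty$ in the proof of Theorem 4.

## 6 CONCLUSION

The labeling number was introduced in [1] to prove the consistency of one algorithm under regular distributions. We have shown that it gives the optimal learning curve under every distribution, up to logarithmic factors, and that the same algorithm follows this curve. Two gaps remain. We do not know whether the factor $\kappa_d^{\log^*n}$ in Corollary 1 is needed, and we do not claim that the powers of $\log n$ in Theorem 1 are optimal.

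## 7 APPENDIX

One grid is used throughout. Cut each axis at the $j/(dn)$-quantiles of the corresponding marginal of $H$, making each cut point an interval of its own. This gives at most $2dn$ intervals, each of which is a single point or has marginal mass at most $1/(dn)$. Products of these intervals are called *cells*. For any $x$, the cells that meet both the orthant $\{y:y\prec x\}$ and its complement have total mass at most $1/n$. The same holds for $\{y:y\succ x\}$.

**Proof of Theorem 1, upper bound:** We first turn labelings into brackets by the double sample argument of [15].

**Lemma 1** *Let $W\subset\mathbb R^d$, let $S$ be a sample of size $m$, and let $\lambda=E\log L(2,S\cap W)$. There is a family of at most $e^{2\lambda}$ pairs $A\subset B\subset W$, each with $H(B\setminus A)\le C\lambda/m$, such that every upper set $U$ satisfies $A\subset U\cap W\subset B$ for some pair.*

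*Proof:* Since $L(2,S\cap W)\ge2$ whenever $S$ meets $W$,

$$\lambda\ge c\min\{1,mH(W)\}.\tag{1}$$

If $mH(W)\le1$, the single pair $(\emptyset,W)$ suffices. So assume $\lambda\ge c$.

For each two-labeling of $S\cap W$, let $A$ consist of the points of $W$ above some point with the high label. Let $B$ consist of the points of $W$ below no point with the low label. These pairs bracket all upper sets, and $B\setminus A$ contains no point of $S$.

Put $\tau=C_1\lambda$, with $C_1$ large. Let $\mathcal A$ be the event that some pair has $H(B\setminus A)>2\tau/m$. On $\mathcal A$, Chebyshev's inequality shows that an independent sample $S'$ of size $m$ has at least $\tau$ terms in that set with probability at least $1/2$.

Now view $(S,S')$ as a random split of $2m$ observations. The sets $B\setminus A$ have at most $L(2,(S\cup S')\cap W)^2$ possible traces on these observations. By Markov's inequality this number is at most $e^{40\lambda}$, except with probability $1/10$. A given set of at least $\tau$ indices falls entirely in $S'$ with probability at most $2^{-\tau}$. Hence

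$$\Pr(\mathcal A)\le2\big(1/10+e^{40\lambda}2^{-\tau}\big)<1/2.$$

Also $\Pr\{L(2,S\cap W)>e^{2\lambda}\}\le1/2$. Some $S$ avoids both events. $\square$

We also use a maximal inequality. If $\mathcal G$ is a finite family of functions with $|g|\le1$, and $0<\theta\le1$, then

$$E\max_{g\in\mathcal G}\Big[\sum_{i=1}^n\big(g(X_i,Y_i)-Eg\big)-\theta nEg^2\Big]\le\frac{\log|\mathcal G|}\theta .\tag{2}$$

This follows from $Ee^{\theta g}\le\exp(\theta Eg+\theta^2Eg^2)$ and Jensen's inequality.

As in [5], we reduce regression to a problem about sets. Fix $t\in(0,1)$, and let $V$ be the symmetric difference of $\{\hat f>t\}$ and $\{f>t\}$. Put $\zeta(x,y)=y-t$ if $f(x)\le t$, and $\zeta(x,y)=t-y$ otherwise. Then $|\zeta|\le1$ and $E[\zeta\mid X]=-|f(X)-t|$. For a function $v$ and a set $A$, write

$$Z(v)=\sum_{i=1}^n\zeta(X_i,Y_i)v(X_i)+n\int|f-t|\,v\,dH,\qquad \mathcal E_t(A)=n\int_A|f-t|\,dH .$$

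For fixed $v$, the variable $Z(v)$ is the centered sum in (2) with $g=\zeta v$. Proposition 1 gives $\mathcal E_t(V)\le Z(1_V)$.

For $k\in\mathcal K$, let $W_k=\{|f-t|\le1/k\}$, so that $W_1=\mathbb R^d$. Let $S_k$ be a sample of size $m_k$, and put $\lambda_k=\lambda_k(t)=E\log L(2,S_k\cap W_k)$. Apply Lemma 1 to $W_k$, and choose a pair $(A,B)$ that brackets $\{\hat f>t\}$. Put

$$G_k=B\setminus A,\qquad V_k=(V\cap W_k)\setminus G_k .$$

Both sets are determined by the pair, and $nH(G_k)\le Ck^2\lambda_k$. With $K=\max\mathcal K$ and sums over $k\in\mathcal K$,

$$1_V=1_{V\setminus V_1}+\sum_{k<K}1_{V_k\setminus W_{2k}}+\sum_{k<K}\big(1_{V_k\cap W_{2k}}-1_{V_{2k}}\big)+1_{V_K}.$$

We bound the four kinds of terms by (2), applied each time to the fixed finite family of functions that can arise.

*First term.* Since $V\setminus V_1\subset G_1$, its contribution to $Z$ is at most $\#\{i:X_i\in G_1\}+nH(G_1)$. By (2) with $g=1_{G_1}$ and $\theta=1$, this has expectation at most $C\lambda_1$.

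*Second kind.* On $A=V_k\setminus W_{2k}$ we have $|f-t|>1/(2k)$, so $nH(A)\le2k\mathcal E_t(A)$. Taking $\theta=1/(4k)$ gives $EZ(1_A)\le\frac12E\mathcal E_t(A)+Ck\lambda_k$. These sets $A$ are disjoint subsets of $V$.

*Third kind.* The function vanishes outside $G_k\cup G_{2k}$. Taking $\theta=1/k$ bounds its expected contribution by $Ck(\lambda_k+\lambda_{2k})$.

*Last term.* By (1), $nH(V_K)\le4K^2H(W_K)\le CK^2\lambda_K$. Taking $\theta=1/K$ gives $CK\lambda_K$.

Adding these bounds and absorbing $\frac12E\mathcal E_t(V)$, we obtain $E\mathcal E_t(V)\le C\sum_kk\lambda_k(t)$. A point $x$ belongs to $V=V(t)$ when $t$ lies between $f(x)$ and $\hat f(x)$. Therefore

$$nE\|\hat f-f\|^2=2\int_0^1E\mathcal E_t(V(t))\,dt\le C\sum_{k\in\mathcal K}k\int_0^1\lambda_k(t)\,dt .$$

Split $[0,1]$ into consecutive intervals $I_1,\dots,I_k$ of length $1/k$, and put $T_j=f^{-1}(I_j)$. The values of $t$ for which $W_k$ meets $T_j$ lie in an interval of length $3/k$. Thus

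$$k\int_0^1\lambda_k(t)\,dt\le3\,E\sum_{j=1}^k\log L(2,S_k\cap T_j)\le3\,E\log L(k+1,S_k)\le3\Lambda_k .$$

For the middle inequality, use the labels $j-1$ and $j$ on $T_j$. Any monotone choices on the separate sets $T_j$ combine into a monotone labeling of $S_k$. $\square$

**Proof of Theorem 1, lower bound:** Let $\beta$ be the supremum of

$$\sum_{j=0}^k\sum_{B\in\mathcal B_j}\min\{m_kH(B),1\}\tag{3}$$

over $k\in\mathcal K$, monotone maps $\phi:\mathbb R^d\to\{0,\dots,k\}$, and block systems $\mathcal B_j$ in the level sets $\phi^{-1}(j)$.

*Step 1: $R(n,H)\ge c\beta/n$.* We use Assouad's method [16]. Fix $k$, $\phi$ and the block systems, and discard null blocks. Put $a_B=\min\{1,(m_kH(B))^{-1/2}\}$. Given bits $\sigma_B$, let $g_j$ be the function of Proposition 2 for $\mathcal B_j$, with $c_B=\sigma_Ba_B$. Then

$$f_\sigma(x)=\frac14+\frac{\phi(x)+g_{\phi(x)}(x)}{2(k+1)}$$

is monotone, with values in $[1/4,3/4]$. Let $Y$ be Bernoulli with mean $f_\sigma(X)$.

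Changing $\sigma_B$ changes $f_\sigma$ only on $B$, by $\delta_B=a_B/(2k+2)$. The Kullback–Leibler divergence between the two laws of the data is at most $\frac{16}3nH(B)\delta_B^2\le\frac43$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2/3}$. The squared errors on $B$ of any function against the two targets add up to at least $H(B)\delta_B^2/2$. Averaging over uniform $\sigma$ gives

$$R(n,H)\ge\frac{1-\sqrt{2/3}}4\sum_BH(B)\delta_B^2 .$$

Since $m_kk^2\le2n$, this is at least $c/n$ times the sum (3).

*Step 2: approximation by partial functions.* Put $b=C_2\Gamma\beta$, with $C_2$ large. We claim that for each $k\in\mathcal K$ there is a family $\mathcal P_k$ of at most $\exp(Cbd\log(dn))$ partial functions with two properties. Each is defined outside a set of mass at most $3b/m_k$, and every monotone $\phi:\mathbb R^d\to\{0,\dots,k\}$ extends one of them.

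Write $m=m_k$ and $\psi(p)=\min\{1,1/(mp)\}$, with $\psi(0)=1$. Fix $\phi$. For each level set $W$ of $\phi$, let $J(W)$ be the integral in Proposition 3. That proposition gives $m\sum_WJ(W)\le C\Gamma\beta$.

Draw a sample $S$ of size $m$. An atom $x\in W$ of mass greater than $1/m$ is a minimal point of $S\cap W$ with probability at most $e^{-mu(x)}$. The expected number of other minimal points is at most $m\int(1-u)^{m-1}dH$, the integral being over the rest of $W$. So the expected number of distinct minimal points of $S\cap W$ is at most $e\,mJ(W)$. The expected mass of the points of $W$ above no point of $S\cap W$ is

$$\int_W(1-u(x)-H\{x\})^m\,dH(x)\le J(W).$$

The same argument applies to maximal points, by reversing the order.

Let $F$ be the set of minimal and maximal points of all the sets $S\cap W$. Let $G$ be the set of points not lying between two points of $F$ with the same label. We have shown that $E[\,|F|+mH(G)\,]\le b$. Fix an outcome for which this sum is at most $b$.

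For $z\in F$, let $O^+(z)$ be the union of the cells contained in $\{y\succ z\}$, and define $O^-(z)$ likewise for $\{y\prec z\}$. Assign the value $j$ on $O^+(z)\cap O^-(z')$ whenever $\phi(z)=\phi(z')=j$. This partial function agrees with $\phi$, and it is undefined on a set of mass at most $b/m+2b/n\le3b/m$. It is specified by at most $b$ triples $(\phi(z),O^+(z),O^-(z))$, each from a fixed list of at most $(k+1)(2dn+1)^{2d}$. This proves the claim.

*Step 3: counting labelings.* Fix $k$, and write $m=m_k$. Define $s_0=1$ and $s_{i+1}=2s_i^2$. Let $r$ be the last index with $s_r\le k$, so that $r+1\le C\log\log n$.

Every labeling of a sample extends to a monotone $\phi:\mathbb R^d\to\{0,\dots,k\}$. For each $i\le r$, the function $\lfloor\phi/s_i\rfloor$ extends some $p_i\in\mathcal P_{k/s_i}$. The set $G_i$ on which $p_i$ is undefined has mass at most $6b/(s_i^2m)$.

Fix $p_0,\dots,p_r$. If $i$ is the first index with $x\notin G_i$, at most $s_i$ labels are possible at $x$. If there is no such index, at most $k+1\le s_{r+1}$ labels are possible. So the number of possibilities is at most

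$$\nu(x)=1+\sum_{i=0}^rs_{i+1}1_{G_i}(x),\qquad\text{and}\qquad E\nu(X)\le1+\frac{12(r+1)b}m .$$

By independence, the expected number of labelings of $m$ points compatible with $p_0,\dots,p_r$ is at most $e^{12(r+1)b}$. Summing over the choices of the $p_i$ gives

$$\Lambda_k\le C(r+1)\,b\,d\log(dn).\tag{4}$$

Step 1 gives $b\le C\Gamma nR(n,H)$, which completes the proof. $\square$

**Proof of Theorem 2:** Put $\psi(p)=(1-p)^n$. Given a block system, choose the values $c_B$ in Proposition 2 as independent fair bits. If $B$ contains no training point, the data are independent of $c_B$. Hence $R_0(n,H)\ge\frac14\sum_BH(B)\psi(H(B))$. By Proposition 3, every convex $W$ satisfies

$$\int_We^{-nu(x)}(1-H\{x\})^n\,dH(x)\le C\Gamma R_0(n,H).\tag{5}$$

For the concept $1_W$, the risk of $\hat f$ is $\int_W(1-u(x)-H\{x\})^n\,dH(x)$. This is at most the left side of (5), which proves the first assertion.

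The risk is also at most the same integral with exponent $n-1$. That integral is $1/n$ times the expected number of positive examples lying above no other positive example. Such examples are pairwise incomparable, so there are at most $\log_2L(2,\{X_1,\dots,X_n\})$ of them. By Jensen's inequality, $R_0(n,H)\le2\Lambda_1/n$.

If $H$ has no atoms, the left side of (5) equals the integral $J(W)$ of Step 2 for $k=1$. Steps 2 and 3 therefore hold for $k=1$ with $b=C\Gamma nR_0(n,H)$. Here $r=0$, and (4) gives the remaining inequality. $\square$

**Proof of Theorem 3:** Let $M=2^{\ell-1}$ be the least power of two that is at least $2dn$. Number the intervals on each axis in increasing order, so that cells become points of $\{0,\dots,M-1\}^d$. Give a cell the weight $\mu=H(T\cap\text{cell})$, and let $P$ be the set of cells of positive weight. Write $\uparrow\! x$ and $\downarrow\! x$ for the sets of points of $P$ above and below $x$.

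Thinness and the choice of grid give $\mu(\downarrow\! x)\le\Delta+1/n\le2\Delta$ for $x\in P$. Moreover,

$$\sum_x\mu(x)\mu(\uparrow\! x)=\sum_x\mu(x)\mu(\downarrow\! x).$$

Deleting the points with $\mu(\uparrow\! x)>4\Delta$ therefore loses at most half of the weight. After renaming $4\Delta$ as $\Delta$, we may assume

$$\mu(\uparrow\! x)\le\Delta,\qquad\mu(\downarrow\! x)\le\Delta\qquad(x\in P).$$

The *components* of a subset of $P$ are the connected components of its comparability graph. Distinct components correspond to mutually incomparable subsets of $T$. It suffices to find a subset of weight at least $c\mu(P)/\Gamma$ whose components have weight at most $C\Delta$. We prove the three bounds in the definition of $\Gamma$ in turn.

*The case $d\le3$.* We may take $d=3$. We use the shallow cutting theorem for dominance [17]; see also [18, Section 3]. It concerns $N$ points of $\mathbb R^3$ with distinct coordinates and an integer $1\le t\le N$. It gives $O(N/t)$ lower orthants, each containing $O(t)$ of the points, whose union contains every point lying above at most $t$ of them.

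If $\mu(P)<3\Delta$, take all of $P$. Otherwise, replace each $x$ by $\lceil\nu\mu(x)\rceil$ copies, with $\nu$ large. List the copies along a linear extension of $P$, and shift the $j$-th by $j\epsilon(1,1,1)$, with $\epsilon$ small. This separates the coordinates, makes the copies of each point a chain, and preserves all other order relations.

Apply the theorem with $t=\lceil2\nu\Delta\rceil$. For each orthant, take the points of $P$ all of whose copies it contains. We obtain at most $C\mu(P)/\Delta$ lower sets of $P$, each of weight at most $C\Delta$, that cover $P$. The number of these sets containing $x$ has $\mu$-average at most $C$. It is therefore constant on a subset of weight at least $c\mu(P)$. If $x\prec y$ lie in this subset, they belong to exactly the same lower sets. Each component thus lies in one of them.

*The bound $d^2\log(dn)$.* The next lemma uses the min-wise sampling of [19].

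**Lemma 2** *Let $\omega$ be any positive weights on $P$. Suppose that the values $\omega(\uparrow\! x)$, for $x\in P_0\subset P$, are within a factor $A\ge2$ of one another. Then $P_0$ has a subset of $\mu$-weight at least $c\mu(P_0)/(d\log A)$ whose components have $\mu$-weight at most $\Delta$.*

*Proof:* Divide $P_0$ into at most $Cd\log A$ classes, in each of which the ratio of any two values $\omega(\uparrow\! x)$ is at least $1-1/(2d)$. Let $P_1$ be the class of largest $\mu$-weight.

For $x\in P_1$, let $x^*$ be the coordinate-wise maximum of $P_1\cap\uparrow\! x$, and let $y^i$ be a point of that set attaining the maximum in coordinate $i$. Then $\uparrow\! x^*=\bigcap_{i\le d}\uparrow\! y^i$. Each $\uparrow\! y^i$ is a subset of $\uparrow\! x$ that misses at most a fraction $1/(2d)$ of its $\omega$-weight. Hence $\omega(\uparrow\! x^*)\ge\omega(\uparrow\! x)/2$.

Give each $z\in P$ an independent exponential clock of rate $\omega(z)$. Let $z(x)$ be the point of $\uparrow\! x$ whose clock rings first. Keep $x\in P_1$ if $z(x)\succ x^*$. This has probability at least $1/2$, so some outcome keeps at least half of $\mu(P_1)$.

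If $x\prec y$ are both kept, then $z(x)\in\,\uparrow\! y\subset\,\uparrow\! x$, and so $z(y)=z(x)$. Every component therefore lies in a single set $\downarrow\! z$. $\square$

Taking $\omega\equiv1$, $P_0=P$ and $A=M^d$ gives the bound $d^2\log(dn)$.

*The bound $\kappa_d^{\log^*n}\log\log n$.* We need two more lemmas. The recursion in the first is modeled on deterministic coin tossing [20] and on private algorithms for finding an interior point [21].

**Lemma 3** *For each $\ell$ there are integers $r,q\le C^{1+\log^*\ell}$ with the following property. Suppose that each vertex $x$ of a graph carries integers $1\le a_1(x)\le\dots\le a_r(x)\le\ell$, and that $a_j(x)\le a_{j+1}(y)$ whenever $x,y$ are adjacent and $j<r$. Then there are a $q$-coloring and integers $h(x)\in[a_1(x),a_r(x)]$ such that $h(x)=h(y)$ for adjacent vertices of the same color.*

*Proof:* If $\ell\le2$, take $r=1$, put $h=a_1$, and color by $h$. Otherwise let $r',q'$ correspond to $\ell'=\lfloor\log_2\ell\rfloor+1<\ell$. We show that $r=2r'+1$ and $q=3q'$ work. The recursion has $O(1+\log^*\ell)$ steps, so this gives the stated bounds.

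Renumber the integers as $a_{-r'},\dots,a_{r'}$, and put $I_j(x)=[a_{-j}(x),a_j(x)]$. For adjacent $x,y$ and $0\le j<r'$ we have $I_j(x)\subset I_{j+1}(y)$. For $1\le j\le r'$, let $b_j(x)$ be the largest $b$ such that $I_j(x)$ contains a multiple of $2^{b-1}$. These sequences satisfy the hypothesis with $\ell'$. Induction gives a $q'$-coloring and integers $g(x)\in[b_1(x),b_{r'}(x)]$.

Put $s=2^{g(x)-1}$. Then $I_{r'}(x)$ contains a multiple of $s$, and $I_1(x)$ contains no multiple of $2s$. Since $a_0(x)\in I_{r'}(x)$, one of $s\lfloor a_0(x)/s\rfloor$ and $s\lceil a_0(x)/s\rceil$ lies in $I_{r'}(x)$. Call it $h(x)$.

Adjacent vertices $x,y$ of the same color have the same $s$. Both $a_0(x)$ and $a_0(y)$ lie in $I_1(x)$, hence between the same two consecutive multiples of $2s$. Thus $|h(x)-h(y)|\le2s$. Refining the coloring by $h(x)/s\bmod3$ forces equality. $\square$

A *dyadic interval of height $h$* is a set $\{j2^{h-1},\dots,(j+1)2^{h-1}-1\}\subset\{0,\dots,M-1\}$, where $1\le h\le\ell$. A *box* is a product of $d$ dyadic intervals, and its *shape* is the vector of their heights. Each point lies in exactly one box of each of the $\ell^d$ shapes.

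**Lemma 4** *Let $P\subset\{0,\dots,M-1\}^d$, and let $\mathcal L$ be a family of boxes such that any two points $x\prec y$ of $P$, possibly equal, lie in a common box of $\mathcal L$. Let $r,q$ be as in Lemma 3. Then $P$ can be colored with $Cd^3r^2q^d\log\ell$ colors so that each component of each color class lies in a box of $\mathcal L$.*

*Proof:* For $x\in P$, let $\mathcal C_x$ be the polyhedron of non-negative vectors $w\in\mathbb R^{\mathcal L}$ satisfying

$$\sum_{Q\in\mathcal L:\ x,y\in Q}w(Q)\ge1\qquad\text{for every }y\in\,\uparrow\! x .$$

Let $w_x$ be its element of least Euclidean norm $|w_x|$. It vanishes on boxes not containing $x$. The indicator of the boxes containing $x$ is feasible, and the constraint with $y=x$ must hold. So $\ell^{-d}\le|w_x|^2\le\ell^d$. Define a probability distribution on $\mathcal L$ by

$$p_x(Q)=w_x(Q)^2/|w_x|^2 .$$

Let $x\prec x'$. A box containing $x$ and a point $y\succ x'$ also contains $x'$, so $\mathcal C_x\subset\mathcal C_{x'}$. The minimality of $w_{x'}$ gives $\langle w_x,w_{x'}\rangle\ge|w_{x'}|^2$. By the Cauchy–Schwarz inequality, the total variation distance satisfies

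$$\mathrm{TV}(p_x,p_{x'})^2\le1-\Big(\sum_Q\sqrt{p_x(Q)p_{x'}(Q)}\Big)^2\le1-\frac{|w_{x'}|^2}{|w_x|^2}\le\log\frac{|w_x|^2}{|w_{x'}|^2}.$$

Put $\delta=1/(dr)$, and first color $x$ by $\lfloor\delta^{-2}\log|w_x|^2\rfloor$. This uses at most $Cd^3r^2\log\ell$ colors. Call two points adjacent if they are comparable and have the same first color. Adjacent points satisfy $\mathrm{TV}(p_x,p_y)<\delta$.

Let $\eta_i(Q)$ be the height of the $i$-th side of $Q$. For $j\le r$, let $a^i_j(x)$ be the least $a$ with $p_x\{\eta_i\le a\}\ge j\delta$. For each $i$, these sequences satisfy the hypothesis of Lemma 3. We obtain $d$ further colorings and integers $h_i(x)\in[a^i_1(x),a^i_r(x)]$. The final color is the list of all $d+1$ colors. Let $Q(x)$ be the box of shape $(h_1(x),\dots,h_d(x))$ containing $x$.

For each $i$ we have $p_x\{\eta_i<h_i(x)\}<r\delta=1/d$. Some box in the support of $p_x$ therefore has $\eta_i\ge h_i(x)$ for all $i$. This box belongs to $\mathcal L$ and contains $Q(x)$.

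Now let $x,y$ be comparable and have the same final color. Then $h_i(x)=h_i(y)$ for each $i$, and

$$p_x\{\eta_i\le h_i(x)\}\ge\delta>p_x\{Q:y\notin Q\}.$$

So some box with $\eta_i\le h_i(x)$ contains both points. Thus $x_i$ and $y_i$ lie in the same dyadic interval of height $h_i(x)$. It follows that $Q(x)=Q(y)$, so $Q(x)$ is constant on each component. $\square$

We now finish the proof of the theorem. Put $A=2^{d+1}\ell^d$. Suppose first that the points with $\mu(\uparrow\! x)\ge\Delta/A$ carry at least half of the weight. Then Lemma 2, with $\omega=\mu$, gives the required subset with a loss of at most $Cd^2\log\ell$.

Otherwise, restrict $P$ and $\mu$ to the remaining points, so that $\mu(\uparrow\! x)\le\Delta/A$ throughout. The *children* of a box are the at most $2^d$ boxes obtained by halving all its sides that are not single points. Call $y$ *bad* if it lies in a child $Q'$ of some box $Q$ with $\mu(Q')<\mu(Q)/A$. Boxes $Q$ of a given shape account for bad points of weight at most $2^d\mu(P)/A$. So the bad points have weight at most $\mu(P)/2$.

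Let $x\prec y$ be points that are not bad. Let $Q$ be the smallest box containing both, and let $Q'$ be its child containing $y$. In each coordinate, either the side of $Q$ is a single point, or $x$ is in its lower half and $y$ is in its upper half. Every point of $Q'$ is therefore above $x$, and

$$\mu(Q)\le A\mu(Q')\le A\mu(\uparrow\! x)\le\Delta .$$

Apply Lemma 4 to the points that are not bad, with $\mathcal L$ the family of boxes of weight at most $\Delta$. Take the heaviest color class. Since $\ell\le C\log(dn)$, the loss in either case is at most $\kappa_d^{\log^*n}\log\log n$ for a suitable $\kappa_d$. $\square$

**Proof of Proposition 3:** Denote the supremum by $s$. Call a point *heavy* if $H\{x\}\ge1/(4m)$. Let $v(x)$ be the largest size of a chain of heavy points of $W$ lying strictly below $x$. Both $u$ and $v$ are monotone, and $v\le4mu$. The sets

$$W_j=\{x\in W:\lfloor mu(x)\rfloor+v(x)=j\},\qquad j=0,1,\dots,$$

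are convex, and $j/5\le mu<j+1$ on $W_j$.

A heavy point of $W_j$ is maximal in $W_j$, because $v$ is larger at every point strictly above it. The heavy points of $W_j$ thus form a block system of singletons, and they contribute at most $s$ to $\int_{W_j}\psi(H\{x\})\,dH$.

The rest $T$ of $W_j$ is convex and $\Delta$-thin, with $\Delta=(j+2)/m$. Let $A_i\subset T$ be the sets given by Theorem 3. Choose a compact subset of $A_i$ with at least half of its mass, and let $B_i$ consist of all points lying between two points of this subset. The sets $B_i$ are compact, convex, contained in $T$ and mutually incomparable.

If $H(B_i)>1/(2m)$, we shrink it. Since $B_i$ is compact and has no heavy point, each half-open cube of a sufficiently fine regular grid meets it in mass less than $1/(4m)$. Unions of cubes that are initial in lexicographic order are lower sets. Intersecting $B_i$ with a suitable one leaves a convex $\sigma$-compact set of mass between $1/(4m)$ and $1/(2m)$.

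In all cases,

$$H(B_i)\psi(H(B_i))\ge\frac12\min\Big\{\frac{H(A_i)}2,\frac1{4m}\Big\}\ge\frac{cH(A_i)}{j+2}.$$

Summing over $i$ gives $H(T)\le C(j+2)\Gamma s$. The integral in the proposition is therefore at most $\sum_je^{-j/5}C(j+2)\Gamma s\le C\Gamma s$. $\square$

**Proof of Theorem 4:** The construction uses products of two trees, which also underlie the dyadic rectangle examples of Pach and Tardos [22].

The prefix order on words of bounded length over a finite alphabet embeds in $\mathbb R^2$. Assign to each word an interval, so that its one-letter extensions receive disjoint subintervals, and map the interval $[\alpha,\alpha']$ to $(\alpha,-\alpha')$. We may thus regard pairs of words as points of $\mathbb R^4\subset\mathbb R^d$. One pair is below another exactly when both of its words are prefixes of the corresponding words.

Let $N=2^h$ be the largest power of two with $9N^2\le\log n$, and put $D=\lceil(2nN)^{1/(N+1)}\rceil$. Fix functions $\sigma_1,\dots,\sigma_N:\{1,\dots,D\}^{N+1}\to\{0,1\}$. A *seed* $\omega$ consists of a fair bit $\varepsilon$ and two uniform strings $a,b\in\{1,\dots,D\}^N$, all independent. Put

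$$s_j=\varepsilon+\sigma_j(a_1,\dots,a_j,b_j,\dots,b_N)\pmod 2 .\tag{6}$$

Consider the intervals $I=\{l,\dots,r\}$ obtained from $\{1,\dots,N\}$ by repeated halving. For each of them define the pair of words

$$x_I(\omega)=\big(\ (a_1,s_1)(a_2,s_2)\cdots(a_r,s_r),\ \ b_Nb_{N-1}\cdots b_l\ \big).$$

Let $H_\sigma$ be the law of $x_I(\omega)$, where $t$ is uniform on $\{0,\dots,h\}$ and $I$ is uniform among the intervals of length $2^t$.

If $I\subset J$, then $x_I(\omega)\prec x_J(\omega)$. If $x_I(\omega)\prec x_J(\omega')$, then (6) with $j=l$ shows that the two seeds have the same bit $\varepsilon$. Hence $\varepsilon$ is a function of the point, and it extends to a monotone concept $f_\sigma$.

*A learner that does not know $\sigma$.* Choose all values of all the functions $\sigma_j$ as independent fair bits. With probability at least $1-nN/D^{N+1}\ge1/2$, for every $j$ the argument of $\sigma_j$ in the test seed differs from its arguments in all $n$ training seeds. On this event, the bits $s_j$ of the test seed are uniform and independent of its bit $\varepsilon$ and of the training data. The test label is then a fair bit given everything the learner sees. The risk averaged over $\sigma$ is at least $1/8$, so the same holds for some $\sigma$.

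*A learner that knows $\sigma$.* Fix any $\sigma$ and any monotone concept $f$. For an interval $J$ with halves $I=\{l,\dots,j\}$ and $I'=\{j+1,\dots,r\}$, define the *type* of $x_J(\omega)$ to be

$$(J,\ \varepsilon,\ a_1,\dots,a_j,\ s_1,\dots,s_j,\ b_{j+1},\dots,b_N).$$

The type can be computed from the point and $\sigma$. The learner predicts the label of the first training point of the same type. It predicts $0$ if there is none, or if the interval of the test point has length one.

Given the type, $x_I(\omega)$ is a function of $b_1,\dots,b_j$, and $x_{I'}(\omega)$ is a function of $a_{j+1},\dots,a_N$. The latter string is independent of the type and of $b$ jointly. So the two points are conditionally independent.

Let $\alpha_J,\alpha_I,\alpha_{I'}$ be the conditional means of $f(x_J),f(x_I),f(x_{I'})$ given the type. Monotonicity gives $\alpha_I,\alpha_{I'}\le\alpha_J$. Together with independence, it also gives

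$$1-\alpha_J\le(1-\alpha_I)(1-\alpha_{I'})\le(1-\alpha_J)^2+(\alpha_J-\alpha_I)+(\alpha_J-\alpha_{I'}).$$

Two independent points of this type therefore have different labels with probability

$$2\alpha_J(1-\alpha_J)\le2(2\alpha_J-\alpha_I-\alpha_{I'}).$$

Let $\pi_t$ be the mean of $f(x_J(\omega))$ over seeds and intervals of length $2^t$. At that length the last bound averages to $4(\pi_t-\pi_{t-1})$. These terms telescope, and contribute at most $4/(h+1)$ to the risk.

Intervals of length one contribute at most $1/(h+1)$. There are at most $N(2D)^N$ types, so the probability of an unseen type is at most

$$\frac{N(2D)^N}n\le2N^24^Nn^{-1/(N+1)}\le2N^24^Ne^{-4N}\le\frac1N\le\frac1{h+1}.$$

Thus $R_0(n,H_\sigma)\le6/(h+1)\le C/\log\log n$. $\square$
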